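\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Uc}{\Upsilon_{\mathrm{c}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the One-Shot Zero-Error Capacity of Classical-Quantum Channels
Assisted by Classical Non-signalling Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

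\begin{abstract}
Lai and Duan showed that, for certain circulant graphs $G$, one use of a classical-quantum channel built from an optimal orthonormal representation of $G$ carries $\lfloor\vartheta(G)\rfloor$ messages without error when assisted by quantum non-signalling correlations. Here $\vartheta$ is the Lov\'asz number. We ask whether classical non-signalling correlations suffice, with the receiver first measuring the channel output. We show that \emph{every} graph has an optimal representation, by projectors of higher rank, for which they give no one-shot advantage: the number of messages is the independence number $\alpha(G)$. For the Paley and cubic residue graphs of prime order, the same channel still carries $\lfloor\vartheta(G)\rfloor$ messages with quantum correlations. The construction also shows that the worst-case zero-error list size of classical-quantum channels with confusability graph $G$ is the treewidth of $G$ plus one. If the receiver may keep his quantum state and query classical correlations adaptively, the gap is still unbounded: for infinitely many $n$, a circulant graph on $n$ vertices gives at most $19$ messages against more than $n^{1/4}$. For pure outputs that are measured first, the worst case over optimal representations is $\vartheta^{1/2+o(1)}$, while the channels of Lai and Duan reach at least $\vartheta/2$, up to rounding.
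\end{abstract}

\section{Introduction}

Shannon's zero-error problem \cite{Sha56} asks how many messages a noisy channel can carry with no possibility of confusion. Join two inputs by an edge when they can produce the same output, and call the resulting graph $G$ the \emph{confusability graph}. One use of the channel carries $\alpha(G)$ messages, where $\alpha$ is the independence number, and $m$ uses carry $\alpha(G^{\boxtimes m})$, where $\boxtimes$ is the strong product. Lov\'asz \cite{Lov79} bounded the Shannon capacity $\Theta(G)=\lim_m\alpha(G^{\boxtimes m})^{1/m}$ by a number $\vartheta(G)$ defined through orthonormal representations of $G$. Haemers \cite{Hae79} showed that the bound can be strict.

Non-signalling correlations give this bound an operational meaning. Cubitt \emph{et al.} \cite{CLMW11} proved that a classical channel assisted by classical non-signalling correlations achieves its fractional packing number, which is never below $\vartheta(G)$. Duan and Winter \cite{DW16} considered classical-quantum (CQ) channels assisted by quantum non-signalling correlations (QNSCs). One use of such a channel $\cN$ carries $\lfloor\Upsilon(\cN)\rfloor$ messages, where $\Upsilon(\cN)$ is the value of a semidefinite program (SDP), and the least asymptotic capacity among CQ channels with confusability graph $G$ is $\log\vartheta(G)$. Duan and Wang \cite{DW15} reached this value in one shot by borrowing a noiseless bit. Lai and Duan \cite{LD17} needed no borrowed bit: they proved $\Upsilon(\cN)=\vartheta(G)$ for explicit channels attached to a class of circulant graphs, including the odd cycles and the Paley and cubic residue graphs of prime order.

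One would like to obtain their result from a weaker resource. The natural candidate is a classical correlation, to which the receiver passes the outcome of a measurement. This model is close to zero-error list decoding of quantum states, which was recently studied for pure states by Johnston \emph{et al.} \cite{JLRS25,JLRS26} and by Dalai, Girardi and Lami \cite{DGL26}. The last authors showed that list codes for the trine channel fall short of the rate that QNSCs achieve. The trine has a complete confusability graph, however, so that example does not go below the Lov\'asz number. To our knowledge, it has not been determined how far below $\vartheta(G)$ classical correlations can fall.

In this article we determine this exactly in the one-shot setting. Let $\Uc(\cN)$ be the analogue of $\Upsilon(\cN)$ for a measurement followed by a classical correlation. We prove that for every graph $G$,
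\begin{equation}\label{eq:headline}
\min_{\cN}\Uc(\cN)=\alpha(G),
\end{equation}
where $\cN$ ranges over the CQ channels with confusability graph $G$. The minimum is attained by a mixed-state channel whose supports form an \emph{optimal} orthonormal representation of $G$. For the Paley and cubic residue graphs and the odd cycles of length at least five, this channel can be taken arbitrarily close to that of \cite{LD17}, with $\Upsilon(\cN)=\vartheta(G)$ unchanged. The proof turns the brambles of Seymour and Thomas \cite{ST93} into representations. It also gives an operational meaning to the treewidth $\tw(G)$: the worst-case zero-error list size over these channels is $\tw(G)+1$.

The same channel limits a stronger receiver, who keeps his quantum state between adaptive queries to classical correlations. He can receive at most $n-\tw(G)$ messages, where $n$ is the number of vertices. On a family of circulant graphs this is at most $19$, while QNSCs give more than $n^{1/4}$.

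Pure outputs behave differently. The channels of \cite{LD17} themselves satisfy $\Uc\ge\vartheta/2$, and $\Uc=(1-o(1))\vartheta$ for the Paley and cubic residue graphs. Every pure-state channel satisfies $\Uc\geq\sqrt{\vartheta}/4$, and we show that the exponent $1/2$ is best possible for optimal representations. We also give an optimal pure-state representation with $\Theta(G)<\vartheta(G)$ on which measuring first gives no advantage at any block length.

The paper is arranged as follows. Sec.~\ref{sec:graphs} collects the graph theory, and Sec.~\ref{sec:model} defines the communication models. In Sec.~\ref{sec:bramble} we construct the channels and prove the main theorem. It is applied to families of circulant graphs in Sec.~\ref{sec:families}. Pure-state channels are treated in Sec.~\ref{sec:pure}, and Sec.~\ref{sec:discussion} lists what remains open.

\section{Lov\'asz Number and Treewidth}\label{sec:graphs}

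A graph $G$ has vertex set $V$ of size $n$, adjacency matrix $A_G$, complement $\overline G$ and clique number $\omega(G)$. We write $j\sim k$ for adjacency and $G[U]$ for an induced subgraph. The circulant graph $X(\Z_n,C)$ joins $j$ and $k$ when $j-k\in C$. All Hilbert spaces are finite-dimensional.

\begin{definition}
An (orthonormal) \emph{representation} of $G$ is a family of orthogonal projectors $\{P_k\}_{k\in V}$, some of which may be zero, with $P_jP_k=0$ for distinct nonadjacent $j,k$. Its \emph{value} is
\[
\eta(\{P_k\})=\min_\sigma\max_k\frac1{\Tr(P_k\sigma)},
\]
where the \emph{handle} $\sigma$ ranges over density operators. The least value of a representation is $\vartheta(G)$, and a representation with this value is \emph{optimal} (an OOR).
\end{definition}

This is the definition in \cite{LD17}. There is always an OOR by real unit vectors with a pure handle \cite{Lov79}. By the minimax theorem,
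\begin{equation}\label{eq:minimax}
\frac1{\eta(\{P_k\})}=\min_p\Big\|\sum_kp_kP_k\Big\|,
\end{equation}
where $p$ ranges over probability distributions on $V$.

We use the following results of \cite{Lov79}. If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\overline G)=n$, and hence
\begin{equation}\label{eq:clique}
\omega(G)\vartheta(G)\le n .
\end{equation}
If $G$ is regular of degree $d\ge1$ with least eigenvalue $-\lambda$, then $\vartheta(\overline G)\ge1+d/\lambda$. If it is also edge-transitive, then
\begin{equation}\label{eq:edge}
\vartheta(G)=\frac{n}{1+d/\lambda},
\end{equation}
and unit vectors with Gram matrix $\I+A_G/\lambda$ form an OOR. For circulant graphs these are the representations used in \cite{LD17}.

The \emph{treewidth} is defined by letting $\tw(G)+1$ be the least clique number of a chordal graph obtained by adding edges to $G$. In particular, $G$ can be colored with $\tw(G)+1$ colors.

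\begin{definition}
Two sets of vertices \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} $\cB$ is a nonempty family of pairwise touching nonempty sets, each inducing a connected subgraph. Its \emph{order} is the least size of a set that meets every member.
\end{definition}

\begin{theorem}[Seymour and Thomas \cite{ST93}]\label{thm:ST}
The largest order of a bramble of $G$ is $\tw(G)+1$.
\end{theorem}

\section{Zero-Error Communication Assisted with Non-Signalling Correlations}\label{sec:model}

Let $\cN:k\mapsto\rho_k$ be a CQ channel from Alice to Bob, and let $P_k$ project onto the support of $\rho_k$. Its confusability graph $G$ joins distinct $j,k$ when $P_jP_k\ne0$. Put $\eta(\cN)=\eta(\{P_k\})$. We call $\cN$ \emph{optimal for} $G$ if its confusability graph is $G$ and $\eta(\cN)=\vartheta(G)$.

With QNSCs, one use of $\cN$ carries $\lfloor\Upsilon(\cN)\rfloor$ messages \cite{DW16}, where
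\begin{equation}\label{eq:SDP}
\Upsilon(\cN)=\max\sum_ks_k\quad\text{subject to}\quad
s_k\ge0,\quad 0\le R_k\le s_k(\I-P_k),\quad\sum_k(s_kP_k+R_k)=\I .
\end{equation}
We have $\Upsilon(\cN)\le\eta(\cN)$, and the asymptotic capacity is $\log\eta(\cN)$ \cite[Theorem 4]{DW16}. If $\cI_2$ is a noiseless bit, then $\Upsilon(\cN\otimes\cI_2)=2\eta(\cN)$ \cite[Theorems 3 and 7]{DW15}.

\subsection{Measuring First}

Suppose that Bob applies a POVM $\{E_y\}$. The \emph{list} of outcome $y$ is
\[
L_y=\{k: E_yP_k\ne0\},
\]
the set of inputs that can produce it. Write $s(L)=\sum_{k\in L}s_k$. By \cite[Theorem 7]{CLMW11}, the resulting classical channel, assisted by classical non-signalling correlations, carries a number of messages equal to the integer part of its fractional packing number. Optimizing the measurement gives $\lfloor\Uc(\cN)\rfloor$ messages, where
\begin{equation}\label{eq:Uc}
\Uc(\cN)=\max_{\{E_y\}}\ \max\big\{s(V): s_k\ge0,\ s(L_y)\le1\text{ for all }y\big\}.
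\end{equation}
There are finitely many systems of lists, so the maximum is attained at a rational $s$. We have
\begin{equation}\label{eq:sandwich}
\alpha(G)\le\Uc(\cN)\le\eta(\cN).
\end{equation}
The first inequality comes from measuring the projectors of an independent set. For the second, $\sum_{y:k\in L_y}E_y\ge P_k$ gives $\sum_ks_kP_k\le\I$, and (\ref{eq:minimax}) applies. Also
\begin{equation}\label{eq:bit}
\Uc(\cN\otimes\cI_2)=2\Uc(\cN),
\end{equation}
since Bob can read the bit first, and any POVM can be compressed to either value of the bit.

Measurements with short lists come from decompositions of a Gram matrix. For pure states the next lemma is contained in \cite[Lemma 9]{JLRS25} and \cite{DGL26}.

\begin{lemma}\label{lem:gram}
Let $U\subseteq V$, let $W_k$ be an isometry onto the range of $P_k$, and let $W$ be the block row $[W_k]_{k\in U}$. Suppose $W^\dagger W=\sum_K\Gamma_K$, where $\Gamma_K\ge0$ vanishes outside the block rows and columns indexed by $K\subseteq U$. Then there is a POVM for which each $L_y\cap U$ lies in one of the sets $K$. If all $|K|\le\ell$, then $\Uc(\cN)\ge|U|/\ell$.
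\end{lemma}

\begin{proof}
Let $W^+$ be the Moore--Penrose inverse and put $E_K=(W^+)^\dagger\Gamma_KW^+$. These operators sum to the projector onto the range of $W$, and the complementary projector completes the POVM. Since $0\le\Gamma_K\le W^\dagger W$, we have $W^\dagger E_KW=\Gamma_K$. Hence $E_KP_k=0$ for $k\in U\setminus K$. For the last claim take $s=1/\ell$ on $U$ and $s=0$ elsewhere.
\end{proof}

A diagonally dominant Gram matrix of pure states has such a decomposition with $\ell=2$.

\subsection{Interactive Protocols}

Bob could also keep his quantum system while he consults the correlation. In an \emph{interactive protocol}, Alice enters a message $i\in\{1,\dots,M\}$ into a classical correlation and obtains the channel input $k$. In each of finitely many rounds $\ell=1,\dots,r$, Bob applies a quantum instrument that may depend on all he has seen, enters its outcome $y_\ell$, and obtains an answer $b_\ell$. At the end he guesses $i$. The correlation is any conditional distribution of $(k,b_1,\dots,b_r)$ given $(i,y_1,\dots,y_r)$ such that
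\begin{enumerate}[(N1)]
\item for $0\le\ell<r$, the marginal of $(k,b_1,\dots,b_\ell)$ does not depend on $y_{\ell+1},\dots,y_r$;
\item the marginal of $(b_1,\dots,b_r)$ does not depend on $i$.
\end{enumerate}
This covers finitely many classical non-signalling boxes wired adaptively by both parties. A final measurement is a round with a trivial answer. No entanglement is shared.

\section{Channels Defined by Brambles}\label{sec:bramble}

We first build a representation from one bramble. It contains a state that lies almost in the span of the outputs of every member of the bramble. We then check that this representation does not obstruct QNSCs, and take a direct sum over all brambles.

\subsection{Orthonormal Representation of a Bramble}

The proof below imitates the contraction of a connected set by adding a large multiple of its Laplacian. This device is familiar from the study of Colin de Verdi\`ere's graph parameters \cite{CdV98}.

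\begin{lemma}\label{lem:bramble}
Let $\cB$ be a bramble of $G$. There is a Hilbert space with an orthonormal basis $\{\ket\nu\}$, labeled by possibly empty cliques $K_\nu$ of $G$, that carries for every $\delta>0$ a representation $\{P_k^\delta\}$ of $G$ and a unit vector $\ket{e^\delta}$ with the following properties.
\begin{enumerate}[(i)]
\item If $B\in\cB$, $0\le F\le\I$ and $FP_k^\delta=0$ for all $k\in B$, then $\bra{e^\delta}F\ket{e^\delta}\le2\delta$.
\item If $k\notin K_\nu$, then $P_k^\delta\ket\nu\to0$ as $\delta\to0$.
\item If $\{j\},\{k\}\in\cB$, then $P_j^\delta P_k^\delta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index matrices by the pairs $(B,k)$ with $k\in B\in\cB$, and let $\mathbf 1_B$ indicate the pairs with first entry $B$. Let $\Lambda$ be the direct sum of the Laplacians of the graphs $G[B]$. These graphs are connected, so the vectors $\mathbf 1_B$ span $\ker\Lambda$.

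Define a symmetric matrix $\Delta$ as follows. For each $B$, put $1+\delta$ in one diagonal position $(B,k)$. For each unordered pair $B\ne B'$, choose $j\in B$ and $k\in B'$ that are equal or adjacent, and put $1$ in position $((B,j),(B',k))$ and in its transpose. All other entries are zero. Then
\begin{equation}\label{eq:Delta}
\mathbf 1_B^T\Delta\mathbf 1_{B'}=\begin{cases}1+\delta,&B=B',\\1,&B\ne B',\end{cases}
\end{equation}
so $\Delta$ is positive definite on $\ker\Lambda$. A Schur complement with respect to $\ker\Lambda$ shows that
\[
\Gamma=\tau\Lambda+\Delta
\]
is positive definite for all large $\tau$. Fix such a $\tau\ge1/\delta$.

Take vectors $\ket{x_{B,k}}$ with Gram matrix $\Gamma$, and let $P_k^\delta$ project onto the span of $\{\ket{x_{B,k}}:B\ni k\}$. The entries of $\Gamma$ between distinct nonadjacent vertices vanish, so this is a representation. Property (iii) follows from (\ref{eq:Delta}).

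Put $\ket{e_B}=\sum_{k\in B}\ket{x_{B,k}}$. Since $\Lambda\mathbf 1_B=0$, the inner products of these vectors are given by (\ref{eq:Delta}). Thus $\|e_B-e_{B'}\|^2\le2\delta$. Fix $B_0\in\cB$ and let $\ket{e^\delta}=\ket{e_{B_0}}/\sqrt{1+\delta}$. In (i) we have $F\ket{e_B}=0$, so
\[
\bra{e^\delta}F\ket{e^\delta}=\frac{\bra{e_{B_0}-e_B}F\ket{e_{B_0}-e_B}}{1+\delta}\le2\delta .
\]

It remains to place the vectors so that (ii) holds. Take a basis vector $\ket{B,f}$, labeled by $f$, for every $B$ and every edge $f$ of $G[B]$. Take one vector $\ket0$ labeled by the clique $\{k:\{k\}\in\cB\}$. Add vectors with empty label until the dimension is at least the size of $\Gamma$. Orient the edges and define
\[
\ket{z_{B,k}}=\sum_{f\ni k}\pm\ket{B,f}\quad(|B|\ge2),\qquad \ket{z_{\{k\},k}}=\ket0,
\]
where the sign is $+$ at the head of $f$ and $-$ at its tail. Let $Z$ have these columns, and write $Z=T(Z^\dagger Z)^{1/2}$ with $T$ an isometry.

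Divide $\ket{x_{B,k}}$ by $\sqrt\tau$ whenever $|B|\ge2$, which does not change $P_k^\delta$. The Gram matrix $\widetilde\Gamma$ of the rescaled vectors tends to $Z^\dagger Z$ as $\delta\to0$. We may realize them as the columns of $T\widetilde\Gamma^{1/2}$, which tend to those of $Z$. For fixed $k$ the vectors $\ket{z_{B,k}}$ are nonzero and mutually orthogonal. Hence $P_k^\delta$ tends to the projector onto their span, and that projector annihilates $\ket\nu$ when $k\notin K_\nu$.
\end{proof}

\subsection{Feasible Solutions for Quantum Correlations}

Say that a representation \emph{admits weight} $s$ if (\ref{eq:SDP}) has a feasible solution with $s_k=s$ for all $k$. A direct sum of representations that admit weight $s$ also admits it. Every representation admits weight $1/n$, with $R_k=(\I-P_k)/n$, and the admitted weights form an interval.

\begin{lemma}\label{lem:stable}
Suppose $ns\ge2$ and $s\,\omega(G)<1$. For all small enough $\delta$, the representation of Lemma~\ref{lem:bramble} admits weight $s$.
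\end{lemma}

\begin{proof}
Let $Q_k=\I-P_k^\delta$, and let $D_k$ project onto the span of $\{\ket\nu:k\notin K_\nu\}$. By (ii), $Q_kD_k\to D_k$. So the linear map on Hermitian matrices
\[
\Phi_\delta(X)=\sum_kQ_kD_kXD_kQ_k
\]
tends to $\Phi_0(X)=\sum_kD_kXD_k$. The map $\Phi_0$ multiplies the $(\nu,\nu')$ entry by $n-|K_\nu\cup K_{\nu'}|$, which is positive because $|K_\nu|<1/s\le n/2$. Therefore $\Phi_\delta$ is invertible for small $\delta$, and $X=\Phi_\delta^{-1}(\I)$ tends to $\diag(1/(n-|K_\nu|))$. Since $n-|K_\nu|>n-1/s$, for small $\delta$ we have $0\le(ns-1)X\le s\I$. Put
\[
R_k=sQ_k-(ns-1)Q_kD_kXD_kQ_k .
\]
Then $0\le R_k\le sQ_k$ and $\sum_k(sP_k^\delta+R_k)=ns\I-(ns-1)\I=\I$.
\end{proof}

We also need the conclusion of \cite{LD17} for complements of sparse circulant graphs, which it does not cover. A short argument handles all odd orders.

\begin{lemma}\label{lem:odd}
A non-complete circulant graph $G$ of odd order $n$ has a rank-one OOR that admits weight $\vartheta(G)/n$.
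\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta(G)\ge2$ and $\zeta=e^{2\pi i/n}$. Take a real OOR $\{v_k\}$ with handle $c$ and signs chosen so that $\braket c{v_k}\ge\vartheta^{-1/2}$. Put
\[
\mu_j=\frac1{n^2}\Big\|\sum_k\zeta^{-jk}v_k\Big\|^2,\qquad \ket{u_k}=\sum_{j\in\Z_n}\sqrt{\mu_j}\,\zeta^{jk}\ket j .
\]
Then $\mu_j=\mu_{-j}$, $\mu_0\ge1/\vartheta$, and $\braket{u_k}{u_{k+m}}=\frac1n\sum_l\braket{v_l}{v_{l+m}}$. So $P_k=\ket{u_k}\bra{u_k}$ is a representation. Using $\ket j$ as a handle shows that $\mu_j\le1/\vartheta$ for all $j$. Hence $\mu_0=1/\vartheta$ and the representation is optimal. Define
\[
R_k=\frac1n\sum_{j=1}^{(n-1)/2}(1-\vartheta\mu_j)\ket{w_{j,k}}\bra{w_{j,k}},\qquad
\ket{w_{j,k}}=\zeta^{jk}\ket j-\zeta^{-jk}\ket{-j}.
\]
We have $R_k\ket{u_k}=0$ and $0\le R_k\le(2/n)\I$, so $R_k\le(\vartheta/n)(\I-P_k)$. Since $2j\ne0$ in $\Z_n$, the off-diagonal terms cancel on summing over $k$. Thus $\sum_kR_k=\diag(1-\vartheta\mu_j)=\I-(\vartheta/n)\sum_kP_k$.
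\end{proof}

If $G$ is edge-transitive and $\{v_k\}$ has Gram matrix $\I+A_G/\lambda$, then so has $\{u_k\}$, and we recover the channel of \cite{LD17}.

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
For every graph $G$ on $n$ vertices there is a CQ channel $\cN_G$, optimal for $G$, with the following properties.
\begin{enumerate}[(a)]
\item $\Uc(\cN_G)=\alpha(G)$.
\item For every nonempty $U\subseteq V$, every POVM has an outcome with $|L_y\cap U|\ge\tw(G[U])+1$.
\item No interactive protocol sends more than $n-\tw(G)$ messages with zero error through one use of $\cN_G$.
\end{enumerate}
If $G$ is circulant of odd order and $\theta$ is a given number with $2\le\theta\le\vartheta(G)$ and $\theta\,\omega(G)<n$, then $\cN_G$ can be chosen so that also $\Upsilon(\cN_G)\ge\theta$.
\end{theorem}

\begin{proof}
Take a rank-one OOR $\{\ket{u_k}\}$. For each bramble $\cB$, let $\{P_k^{\cB}\}$ be given by Lemma~\ref{lem:bramble} with $2\delta|\cB|<1/n$. Let $\rho_k$ be any state with support projector
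\begin{equation}\label{eq:channel}
P_k=\ket{u_k}\bra{u_k}\oplus\bigoplus_{\cB}P_k^{\cB}.
\end{equation}
This is a representation, and a handle in the first summand shows that it is optimal. For an edge $jk$, the bramble $\{\{j\},\{k\}\}$ gives $P_jP_k\ne0$. So the confusability graph is exactly $G$.

In the circulant case take the OOR of Lemma~\ref{lem:odd}, and take every $\delta$ small enough for Lemma~\ref{lem:stable} with $s=\theta/n$. All summands then admit weight $\theta/n$, so $\Upsilon(\cN_G)\ge\theta$.

Parts (a)--(c) rest on one observation. Fix $\cB$, and let $\ket e$ be its vector from Lemma~\ref{lem:bramble}. For a POVM $\{E_y\}$ and $B\in\cB$, the operator $F=\sum_{y:L_y\cap B=\emptyset}E_y$ annihilates $P_k^{\cB}$ for all $k\in B$. Applying (i) to its compression to that summand and summing over $B$, we get
\begin{equation}\label{eq:key}
\sum_{y:\ L_y\text{ misses a member of }\cB}\bra eE_y\ket e\le2\delta|\cB|<\frac1n .
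\end{equation}
In particular, \emph{for every POVM and every bramble, some list meets all members of the bramble}. Part (b) now follows from Theorem~\ref{thm:ST}, since a bramble of $G[U]$ is a bramble of $G$.

\emph{Proof of (a).} Suppose that a POVM and weights $s_k=a_k/q$, with integers $a_k\ge0$ and $q\geq1$, are feasible in (\ref{eq:Uc}) and $s(V)>\alpha(G)$. Form $G'$ by replacing each vertex $k$ with a clique of size $a_k$, and joining the cliques of adjacent vertices completely. Then $\alpha(G')\le\alpha(G)$, while $G'$ has $q\,s(V)>q\,\alpha(G)$ vertices. So $G'$ is not $q$-colorable, and $\tw(G')\ge q$.

By Theorem~\ref{thm:ST}, $G'$ has a bramble $\cB'$ of order at least $q+1$. The projection from $G'$ to $G$ preserves connectedness and touching, so it maps $\cB'$ to a bramble of $G$. Some list $L_y$ meets all its members. The preimage of $L_y$ then meets all members of $\cB'$, and it has $q\,s(L_y)\le q$ vertices. This contradiction and (\ref{eq:sandwich}) prove (a).

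\emph{Proof of (c).} Consider a zero-error protocol with $M$ messages. A \emph{history} $h$ is a prefix of $(y_1,b_1,\dots,y_r,b_r)$. Bob's instruments define operators $E_h\ge0$ with $E_\emptyset=\I$, with $\sum_yE_{hy}=E_h$ at a measurement step, and with $E_{hb}=E_h$ at an answer step. Let $L_h=\{k:E_hP_k\ne0\}$. These lists can only shrink along a history, and only at measurement steps.

Let $p(k,h|i)$ be the probability that the correlation outputs $k$ and the answers in $h$, given $i$ and the queries in $h$. By (N1) it is well defined, unchanged at a measurement step, and additive over the answers at an answer step. Given $i$, input $k$ and history $h$ occur with probability $p(k,h|i)\Tr(\rho_kE_h)$. Put
\[
\pi(h)=\sum_kp(k,h|i),\qquad\sigma_k(h)=\sum_ip(k,h|i).
\]
By (N2), $\pi(h)$ does not depend on $i$, so $\sum_k\sigma_k(h)=M\pi(h)$.

If $h$ is complete and $k\in L_h$, zero error forces $p(k,h|i)=0$ unless $i$ is Bob's guess. Hence
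\begin{equation}\label{eq:leaf}
\sum_{k\in L_h}\sigma_k(h)\le\pi(h)\qquad\text{for complete }h.
\end{equation}
Backward induction gives $\sigma_k(h)\le\pi(h)$ for \emph{every} history $h$ and $k\in L_h$. Indeed, at an answer step we sum over the answers. At a measurement step some outcome keeps $k$ in the list, and neither side changes.

Take a bramble of order $\tw(G)+1$ with its vector $\ket e$, and put $a_h=\bra eE_h\ket e$. In the following sums $h$ ranges over complete histories. We claim that for each $k$,
\begin{equation}\label{eq:stop}
\sum_{h:\,k\notin L_h}a_h\sigma_k(h)\le\sum_{h:\,k\notin L_h}a_h\pi(h).
\end{equation}
Group these histories by their shortest prefix $g$ with $k\notin L_g$. The two sums over a group are $a_g\sigma_k(g)$ and $a_g\pi(g)$. The last step of $g$ is a measurement, before which $k$ was in the list. So $\sigma_k(g)\le\pi(g)$, which proves the claim.

The operators $\pi(h)E_h$ form a POVM, so $\sum_ha_h\pi(h)=1$. By (\ref{eq:leaf}) and (\ref{eq:stop}),
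\[
M=\sum_ha_h\sum_k\sigma_k(h)\le1+\sum_ha_h\pi(h)\,(n-|L_h|).
\]
By (\ref{eq:key}), $|L_h|\ge\tw(G)+1$ outside a set of histories of total weight less than $1/n$. Thus $M<1+(n-\tw(G)-1)+1$. Since $M$ is an integer, (c) follows.
\end{proof}

Part (a) and (\ref{eq:sandwich}) prove (\ref{eq:headline}). With a noiseless bit attached, both kinds of assistance are evaluated exactly for every graph:
\[
\Uc(\cN_G\otimes\cI_2)=2\alpha(G),\qquad\Upsilon(\cN_G\otimes\cI_2)=2\vartheta(G).
\]
The ratio $\vartheta/\alpha$ can be as large as $n^{1-o(1)}$ \cite{Fei97}.

\begin{corollary}\label{cor:list}
The least $\ell$ such that every CQ channel with confusability graph $G$ has a POVM whose lists all have size at most $\ell$ is $\tw(G)+1$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}(b). For the upper bound, take a chordal supergraph of $G$ with clique number $\tw(G)+1$. Replacing each vertex $k$ with a clique of size $\operatorname{rank}P_k$ keeps it chordal. A positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices supported on cliques \cite{AHMR88}. Apply this to $W^\dagger W$ and use Lemma~\ref{lem:gram}.
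\end{proof}

For classical channels the corresponding number is $\omega(G)$, because every list is a clique.

\section{Families of Circulant Graphs}\label{sec:families}

\subsection{Odd Cycles, Paley Graphs and Cubic Residue Graphs}

For $t\ge2$ and a prime $p\equiv1\pmod{2t}$, let $G_{p,t}=X(\Z_p,H)$, where $H$ is the group of nonzero $t$th powers. These graphs are edge-transitive. The cases $t=2$ and $t=3$ are the Paley and cubic residue graphs.

\begin{corollary}\label{cor:LD}
Let $G$ be $G_{p,t}$ or an odd cycle of length at least five. There are channels $\cN$ optimal for $G$, arbitrarily close to the channel of \cite{LD17}, with
\[
\Upsilon(\cN)=\vartheta(G)\qquad\text{and}\qquad\Uc(\cN)=\alpha(G).
\]
\end{corollary}

\begin{proof}
We check that (\ref{eq:clique}) is strict. For the cycles, $\omega=2$ and $\vartheta<n/2$ by (\ref{eq:edge}). The least eigenvalue of $G_{p,t}$ is the sum of a nonempty proper subset of the primitive $p$th roots of unity. These roots are linearly independent over $\mathbb Q$ and sum to $-1$, so the eigenvalue is irrational. By (\ref{eq:edge}), $p/\vartheta$ is not an integer. Now apply Theorem~\ref{thm:main} with $\theta=\vartheta(G)$, giving $\rho_k$ arbitrarily small weight outside the first summand of (\ref{eq:channel}).
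\end{proof}

\begin{example}
For the Paley graph on $17$ vertices, this channel carries four messages with QNSCs and three with a measurement followed by classical correlations. For general $p$ the two values are $\lfloor\sqrt p\rfloor$ and $\alpha(G_{p,2})$, and the latter is at most $(\sqrt{2p-1}+1)/2$ \cite{HP21}.
\end{example}

\subsection{Graphs Defined by Singer Difference Sets}

The bound in Theorem~\ref{thm:main}(c) is strong when $\overline G$ has no large complete bipartite subgraph. The next lemma is a standard bramble argument; compare \cite{JW12}.

\begin{lemma}\label{lem:holes}
If every two disjoint sets of $b$ vertices are joined by an edge of $G$, then $n-\tw(G)\le3b-2$.
\end{lemma}

\begin{proof}
We may assume $n\ge3b-2$. Any set $Z$ of at least $3b-2$ vertices contains a connected set of size $b$. Otherwise some union of components of $G[Z]$ has between $b$ and $2b-2$ vertices and has no edge to the rest of $Z$, which has at least $b$ vertices. So the connected sets of size $b$ form a bramble of order at least $n-3b+3$.
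\end{proof}

\begin{corollary}
Let $q$ be a prime power and $n=q^2+q+1$. There are a circulant graph $G$ on $n$ vertices and a channel optimal for $G$, one use of which carries more than $n^{1/4}$ messages with QNSCs and at most $19$ with any interactive protocol.
\end{corollary}

\begin{proof}
By Singer's theorem \cite{Sin38}, there is a set $D\subseteq\Z_n$ of size $q+1$ such that every nonzero residue is a difference of two of its elements in exactly one way. As $n$ is odd and $|D+D|\le\binom{q+2}2<n$, we may translate $D$ so that $0\notin D+D$. Let $\overline G=X(\Z_n,D\cup-D)$, which has degree $2(q+1)$.

Every nontrivial character sum over $D$ has modulus $\sqrt q$, so the eigenvalues of $\overline G$ are at least $-2\sqrt q$. Hence $\vartheta(G)\geq 1+(q+1)/\sqrt q>1+\sqrt q$. By (\ref{eq:clique}), Theorem~\ref{thm:main} applies with $\theta=1+\sqrt q$, and $\lfloor\theta\rfloor\ge\sqrt{q+1}>n^{1/4}$.

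For $m\ne0$, the equations $d-d'=\pm m$ each have one solution in $D^2$, and the equations $d+d'=\pm m$ each have at most two. So two vertices have at most six common neighbors in $\overline G$. Lemma~\ref{lem:holes} with $b=7$ and Theorem~\ref{thm:main}(c) complete the proof.
\end{proof}

\section{Pure-State Channels}\label{sec:pure}

The channels above have mixed outputs. We now determine how much can be lost with pure outputs. Throughout this section Bob measures first.

\subsection{The Channels of Lai and Duan}

\begin{theorem}\label{thm:LDpure}
Let $G$ be an edge-transitive circulant graph of degree $d\geq1$ with least eigenvalue $-\lambda$, and let $\cN$ be the pure-state channel with Gram matrix $\I+A_G/\lambda$. Then $\Uc(\cN)\ge\vartheta(G)/2$. If $G=G_{p,t}$ with $t$ fixed and $p\to\infty$, then $\Uc(\cN)=(1-o(1))\vartheta(G)$.
\end{theorem}

\begin{proof}
Partition $V$ into $r=\lfloor1+d/\lambda\rfloor$ classes with as few edges inside classes as possible. Each vertex has at most $d/r<\lambda$ neighbors in its own class, since otherwise it could be moved. The largest class has at least $n/r\ge\vartheta(G)$ vertices, by (\ref{eq:edge}), and its Gram matrix is diagonally dominant. Lemma~\ref{lem:gram} gives the first claim.

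Now let $G=G_{p,t}$ and $\vartheta=\vartheta(G)$. Multiplication by an element outside $H\cup\{0\}$ embeds $G$ in $\overline G$. So $\vartheta(\overline G)\le\vartheta$ and $\vartheta\ge\sqrt p$. The modulus of Gauss sums gives $\lambda\le\sqrt p$, so $\vartheta\le p\lambda/d=O(\sqrt p)$.

Fix $\ell\ge3$ and $0<\epsilon<1$, and put $N=(1-\epsilon)(\ell-1)\vartheta$. By Weil's bound \cite[Theorem 5.41]{LN97}, any $j<\ell$ distinct vertices have $t^{-j}p+O(\sqrt p)$ common neighbors. Include each vertex in a set $U$ independently with probability $N/p$. By the Chernoff and union bounds, there is a choice with $|U|=(1+o(1))N$ in which any $j<\ell$ distinct vertices have $(1+o(1))t^{-j}N$ common neighbors in $U$, uniformly. Hence every edge $f$ of $G[U]$ lies in $c_f=(1-o(1))c$ cliques of size $\ell$ in $U$, where $c=\max_fc_f$.

Give each such clique the weight $1/c$ and each edge $f$ the weight $1-c_f/c=o(1)$. Call these weights $w_K$. The matrix $\sum_Kw_K\mathbf 1_K\mathbf 1_K^T$ agrees with $A_{G[U]}$ off the diagonal, and its diagonal entries are at most
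\[
\Big(\frac1{\ell-1}+o(1)\Big)\frac Nt=(1-\epsilon+o(1))\frac\vartheta t<\lambda
\]
for large $p$, because $\vartheta/t\le\lambda p/(p-1)$. Dividing by $\lambda$ and adding a nonnegative diagonal matrix gives the Gram matrix of $U$. By Lemma~\ref{lem:gram}, $\Uc(\cN)\ge(1-\epsilon+o(1))(1-1/\ell)\vartheta$. Since $\epsilon$ and $\ell$ were arbitrary, (\ref{eq:sandwich}) completes the proof.
\end{proof}

\subsection{Blow-ups of Graphs}

The \emph{blow-up} $F^{(t)}$ of a graph $F$ has vertex set $V(F)\times\Z_t$, with $(j,a)\sim(k,b)$ exactly when $j\sim k$. It satisfies $\vartheta(F^{(t)})=t\,\vartheta(F)$ \cite{Knu94}.

The next lemma begins with a weighted form of the overlap inequality in \cite[Theorem 6]{DGL26}; see also \cite{JLRS26}. There the overlaps are then compared with a positive semidefinite matrix. We compare them with an indefinite one, which brings in the independence number.

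\begin{lemma}\label{lem:overlap}
Let $\cN$ be a pure-state channel with confusability graph $F^{(t)}$. Suppose that the outputs of adjacent inputs have inner product of modulus at least $\epsilon$, where $0<\epsilon\le1/t$. Then $\Uc(\cN^{\otimes m})\le\epsilon^{-m}\alpha(F^{\boxtimes m})$ for every $m$.
\end{lemma}

\begin{proof}
Let $\ket{u_x}$ be the outputs of $\cN^{\otimes m}$, take a feasible point of (\ref{eq:Uc}) with total weight $S$, and put $w_{xy}=\bra{u_x}E_y\ket{u_x}$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:overlap}
\sum_{x,x'}s_xs_{x'}|\braket{u_x}{u_{x'}}|
\le\sum_y\Big(\sum_{x\in L_y}s_x\sqrt{w_{xy}}\Big)^2
\le\sum_ys(L_y)\sum_xs_xw_{xy}\le S.
\end{equation}

Choose independent uniform shifts $c_k\in\Z_t$, and join $(j,a)$ to $(k,b)$ when $j\sim k$ and $a-c_j=b-c_k$. This random graph $F'$ consists of $t$ disjoint copies of $F$, and it contains each edge of $F^{(t)}$ with probability $1/t$. So the matrix of absolute overlaps of $\cN$ is entrywise at least $\epsilon t\,\mathbb E(\I+A_{F'})$.

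Let $F''$ be the strong product of $m$ independent copies of $F'$. It consists of $t^m$ disjoint copies of $F^{\boxtimes m}$. The Motzkin--Straus theorem \cite{MS65} gives $s^T(\I+A_{F''})s\ge S^2/\alpha(F'')$ for $s\ge0$. Hence the left side of (\ref{eq:overlap}) is at least
\[
(\epsilon t)^m\,\mathbb E\,s^T(\I+A_{F''})s\ge\frac{\epsilon^mS^2}{\alpha(F^{\boxtimes m})}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sqrt}
Every pure-state channel with confusability graph $G$ satisfies $\Uc(\cN)\ge\sqrt{\vartheta(G)}/4$. There are graphs $G$ with $\vartheta(G)\to\infty$ and pure-state channels optimal for them with
\[
\Upsilon(\cN)=\vartheta(G)\qquad\text{and}\qquad\Uc(\cN)\le\vartheta(G)^{1/2+o(1)}.
\]
\end{theorem}

\begin{proof}
The lower bound is the expurgation argument of \cite[Theorem 2]{DGL26}. By (\ref{eq:minimax}) there is a distribution $p$ with $\bar P=\sum_kp_kP_k\le\I/\vartheta$. Two independent samples have mean squared overlap $\Tr\bar P^2\le1/\vartheta$, so their mean absolute overlap is at most $\vartheta^{-1/2}$. Thus there are $N=\lceil\sqrt\vartheta\rceil$ samples whose absolute overlaps, summed over unordered pairs, total at most $N/2$. Repeatedly delete a sample whose overlaps with the remaining ones sum to at least $1$. At least $N/2$ samples survive. They are distinct and have a diagonally dominant Gram matrix, so Lemma~\ref{lem:gram} applies.

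For the upper bound, Feige \cite{Fei97} constructed graphs $F$ on $n\to\infty$ vertices with $\alpha(F)=n^{o(1)}$ and $\vartheta(F)=n^{1-o(1)}$. Let $\{u_k\}$ be a real OOR of $F$ with handle $c$. Choosing signs at random gives a real skew-symmetric matrix $Y$, with entries $\pm1$ on the edges of $F$ and $0$ elsewhere, such that $\|Y\|\le C\sqrt n$ for an absolute constant $C\ge1$ \cite[Theorem 4.4.5]{Ver18}. Let $\{v_k\}$ have Gram matrix $\I+iY/(C\sqrt n)$, and let $\cN'$ have outputs
\[
u_{k,\pm}=(u_k\oplus\pm v_k)/\sqrt2 .
\]
These represent $F^{(2)}$, and the handle $c\oplus0$ shows that they are optimal. On every edge the imaginary part of the inner product has modulus $1/(2C\sqrt n)$. Lemma~\ref{lem:overlap} gives $\Uc(\cN')\le2C\sqrt n\,\alpha(F)=n^{1/2+o(1)}$. Finally, $\cN=\cN'\otimes\cI_2$ is optimal for the disjoint union $G$ of two copies of $F^{(2)}$. It has $\Upsilon(\cN)=4\vartheta(F)=\vartheta(G)$, and (\ref{eq:bit}) bounds $\Uc(\cN)$.
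\end{proof}

For suitable blow-ups the advantage disappears at every block length.

\begin{theorem}\label{thm:blocks}
Let $F$ be a regular edge-transitive graph on $n$ vertices with least eigenvalue $-\lambda<0$. Let $t\ge\max(n,\lambda^2)$ be a prime and $G=F^{(t)}$. There is a pure-state channel $\cN$, optimal for $G$, with
\[
\Upsilon(\cN)=\vartheta(G)\qquad\text{and}\qquad\Uc(\cN^{\otimes m})=\alpha(G^{\boxtimes m})=t^m\alpha(F^{\boxtimes m})\quad\text{for all }m.
\]
\end{theorem}

\begin{proof}
Let $\{\ket{u_k}\}$ have Gram matrix $\I+A_F/\lambda$. Since $t$ is prime and $t\geq n$, there are mutually unbiased bases $\{\ket{f^k_a}\}_{a\in\Z_t}$ of $\mathbb C^t$, one for each vertex $k$ \cite{WF89}. Let $\cN$ send $(k,a)$ to $\ket{u_k}\otimes\ket{f^k_a}$. Its confusability graph is $G$. Tensoring a handle for $F$ with $\I/t$ shows that it is optimal.

Adjacent inputs have overlap $1/(\lambda\sqrt t)\ge1/t$, so Lemma~\ref{lem:overlap} gives $\Uc(\cN^{\otimes m})\le t^m\alpha(F^{\boxtimes m})$. The preimage of an independent set of $F^{\boxtimes m}$ is independent in $G^{\boxtimes m}$. With (\ref{eq:sandwich}), this gives both equalities for $\Uc$.

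For $\Upsilon$ we adapt the solution in \cite{DW15}. By (\ref{eq:minimax}), choose $s_k\ge0$ with sum $\vartheta(F)$ such that $T=\I-\sum_ks_k\ket{u_k}\bra{u_k}\ge0$. Then
\[
s_{k,a}=s_k,\qquad R_{k,a}=\frac{s_k}{(t-1)\vartheta(F)}\,T\otimes\big(\I-\ket{f^k_a}\bra{f^k_a}\big)
\]
is feasible in (\ref{eq:SDP}), because $0\le T\le\I$ and $\sum_{k,a}R_{k,a}=T\otimes\I$. Its value is $t\,\vartheta(F)=\vartheta(G)$.
\end{proof}

\begin{example}
If $F$ is the pentagon and $t=5$, then $G$ is an edge-transitive circulant graph on $25$ vertices. One use of $\cN$ carries $\lfloor5\sqrt5\rfloor=11$ messages with QNSCs and $10$ when Bob measures first.
\end{example}

\begin{example}
Let $F$ be the complement of the Schl\"afli graph, for which $n=27$, $\lambda=5$, $\vartheta(F)=9$ and $\Theta(F)\le7$ \cite{Hae79}. Take $t=29$. The asymptotic capacity of $\cN$ is $\log261$ with QNSCs. With a joint measurement followed by classical correlations it is $\log\Theta(G)\le\log203$. So the asymptotic interpretation of $\vartheta$ in \cite{DW16} also fails in this model.
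\end{example}

\section{Discussion}\label{sec:discussion}

When the receiver measures first, we have determined how far the theorem of Lai and Duan survives with classical correlations. Their own channels lose at most a factor of two in $\Upsilon$. Optimal pure-state representations can lose a square root, and no more up to a constant factor. Optimal representations of higher rank can lose the whole advantage, for every graph.

Three questions remain. First, for interactive protocols we have proved only the bound $n-\tw(G)$, which is weak for sparse graphs. We do not know whether some channel limits them to $\alpha(G)$ for every $G$, and the upper bounds of Sec.~\ref{sec:pure} are not claimed for them. Second, Theorem~\ref{thm:main} concerns a single use. Theorem~\ref{thm:blocks} shows that, for certain blow-ups, the least asymptotic capacity with a measurement and classical correlations is $\log\Theta(G)$. We do not know whether this holds for all graphs. Third, the channel (\ref{eq:channel}) has a summand for every bramble, and it would be interesting to find the least output dimension and rank for which (\ref{eq:headline}) is attained.

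\end{document}
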